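# Opening the Curvature Gap: Weight Decay Drives Transformers into the LayerNorm Singularity

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact Hessian of a Transformer block contains inverse powers of the token variances that enter LayerNorm, so curvature bounds are useful only if training keeps these variances away from zero. We prove that it does not, although residual connections remove scale invariance and neither embeddings nor gains are trained. Consider gradient flow with any positive weight decay $\lambda$ on a Transformer whose last feed-forward layer has large width $m$ and small initial output weights. For $J$ classes with random target directions, with probability at least $1-2^{-J}-o(1)$, every trajectory that fits the data reaches zero variance in finite time. The weights and the loss stay bounded while the Hessian diverges. With a small stabilizer $\varepsilon$ in LayerNorm, the Hessian norm averaged over a time window of length $\Theta(1/\lambda)$ is $\Theta(m^{1/3}(\lambda/\varepsilon)^{2/3})$. We also prove variance collapse for two classes without any width assumption, and for deep wide Transformers on data whose targets depend on context.

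## 1 Introduction

Transformers [1] are trained with residual connections, Layer Normalization and weight decay. Each is meant to make optimization better behaved. Training nevertheless remains prone to instabilities, and these have been observed to become more frequent as weight decay increases [2].

The Hessian is the standard tool for studying this, because its norm limits the stable step size. Ormaniec et al. [3] computed it for self-attention. Petrov et al. [4] computed it for a full post-norm block and bounded its norm in terms of the inputs, the weights and the smallest variance entering LayerNorm. They assume that this variance is positive. They regard the assumption as technical, since a constant can be added to the denominator.

Such bounds describe one point of parameter space. To learn about optimization, we must know which points training visits. The inputs are given and weight decay controls the weights, so the variance is the remaining unknown. There is a natural reason to expect it to be harmless: as the weights shrink, a residual block tends to the identity, which preserves variance.

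In this paper, we show that this expectation is false. A feed-forward network (FFN) can cancel its own skip connection. LayerNorm hides the length of what remains, so the loss does not resist the cancellation. Weight decay then pushes each length toward a preferred value, and that value is negative for about half of the tokens when targets are random.

Our main contributions are as follows:

1. **Finite-time blow-up.** With a wide last FFN, gradient flow that fits the data ends at a LayerNorm singularity within time $O(1/\lambda)$. This holds under an explicit condition that random targets satisfy with overwhelming probability (Proposition 2 and Theorem 3).

2. **The exact dependence on the stabilizer.** Adding $\varepsilon$ to the variance turns the singularity into curvature of order $\varepsilon^{-2/3}$. We prove matching upper and lower bounds (Theorem 4).

3. **Collapse at any width.** For two-class tasks that need the last FFN, every bounded fitted solution is driven to blow-up or to curvature at least $\lambda^{-\beta}$, up to a constant, for some $\beta>0$. No random initialization is used (Theorem 5).

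4. **Collapse forced by context.** Suppose that all FFNs are wide and that one embedding occurs with two different targets. Then at every depth the smallest variance is driven to zero at an exponential rate (Theorem 6).

## 2 Related Work

**Transformer curvature.** The formulas of [3, 4] hold at given weights. Chiang and Cholak [5] showed that LayerNorm can amplify small signals. Hahn and Rofin [6] proved that sensitive functions of long inputs require large weights or small variances, and hence sharp minima. Their cause is the growing difficulty of the task. Our datasets are fixed, they admit solutions with variances of order one, and training moves away from those solutions. Súkeník et al. [7] study global optima of regularized Transformers as depth grows, whereas we study trajectories at fixed depth.

**Slow dynamics under weight decay.** After fitting, small weight decay moves the parameters along the zero-loss set [8]. In wide homogeneous networks it also shrinks the kernel exponentially [9]. We use both ideas. The theorem of [8] concerns smooth losses and does not apply at a singularity, so we prove estimates that hold up to it. We also borrow conservation laws from symmetry [10], Kurdyka's gradient inequality [11] and Wendel's sign-flipping argument [12]. That opposite ReLU neurons can absorb a skip connection is known; see [13].

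**Normalization with weight decay, and our extension.** For scale-invariant weights, weight decay shrinks the norm and thereby raises the curvature [14, 15, 16]. The closest work is that of Li, Zhou and Xu [2], who analyze networks containing a scale-invariant component. They note that Transformers lie outside this theory. They observe experimentally that the instability persists in Transformers and concentrates in the FFNs. We prove collapse for residual Transformers themselves. The behavior also differs from the scale-invariant case. There, gradient flow approaches the origin as $e^{-\lambda t}$ and never arrives. Here it reaches a singularity in finite time, at nonzero weights.

## 3 Preliminaries and General Notation

**Tokens and LayerNorm.** Vectors are rows. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Let $d_V\ge4$, let $\Pi=I-\mathbf 1^\top\mathbf 1/d_V$, and let $E$ be the space of centered vectors, of dimension $d=d_V-1$. For $\varepsilon\ge0$ set
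$$\mathrm{LN}(s)=\frac{s\Pi}{\sqrt{|s\Pi|^2+\varepsilon}}.$$
This is LayerNorm with a constant gain, as in [4]. We call $|s\Pi|$ the *spread* of $s$. Its square is $d_V$ times the variance.

The data are finitely many sequences with $n$ tokens in total. Token $i$ has a fixed unit embedding $x_i\in E$ and a unit target $e_i\in E$. The matrix $X$ has rows $x_i$.

**Architecture.** The network consists of $N$ post-norm blocks
$$Y=\mathrm{LN}\big(X+\mathrm{SA}(X)\big),\qquad Z=\mathrm{LN}\big(Y+\sigma(\tilde YW_1)W_2\big).$$
Here $\mathrm{SA}(X)=\mathrm{softmax}(XW_QW_K^\top X^\top/\sqrt{d_K})XW_V$ acts on each sequence and $\sigma$ is ReLU. Either $\tilde Y=Y$, as in [4], or $\tilde Y$ has an appended column of ones, which gives a bias.

Unless a block is named, $Y,Z,W_1,W_2$ refer to the last block, whose FFN has width $m$. We collect all other weights in $\theta$ and write
$$w=(\theta,W_1,W_2),\qquad H=\sigma(\tilde YW_1),\qquad U=Y+HW_2\Pi .$$
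Rows are denoted $y_i,h_i,u_i,z_i$. Put $r_i=\sqrt{|u_i|^2+\varepsilon}$ and $\rho=\min_ir_i$.

**Loss.** With alignments $a_i=\langle z_i,e_i\rangle$, the loss and its gradient in $U$ are
$$\mathcal L=\frac1n\sum_i\ell(a_i),\qquad \Delta=\partial\mathcal L/\partial U .$$
We assume that $\ell$ is analytic with $\ell'<0$ on $(-1,1]$, and that $\ell(1)=0$. At $-1$ it is either analytic or tends to infinity. Examples are:

- $1-a$, which is the squared error $\frac12|z-e|^2$ when $\varepsilon=0$;
- the logistic loss with a fixed readout, shifted by a constant;
- the log loss $-\log\frac{1+a}2$.

We write $\mathcal H$ for the Hessian of $\mathcal L$ in all weights with the ReLU gates frozen. This is the object computed in [4], and it is the true Hessian almost everywhere.

**Gradient flow.** All weights are trained and decayed. A *flow* is a maximal absolutely continuous solution on $[0,T^*)$ of
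$$\dot w\in-\partial\mathcal L(w)-\lambda w,\qquad\lambda>0,$$
where $\partial$ is the Clarke subdifferential. Every $g\in\partial\mathcal L$ is a convex combination of backpropagated gradients. Along absolutely continuous curves, $\frac d{dt}\mathcal L=\langle g,\dot w\rangle$ for all such $g$ and almost every $t$ [17].

Hence $\mathcal L+\frac\lambda2|w|^2$ decreases at rate $|\dot w|^2$. If $T^*<\infty$, the weights therefore converge, and their limit must be a point where some LayerNorm input has zero spread. We call this *blow-up*. It is possible only when $\varepsilon=0$.

## 4 Transformer-block Dynamics

### 4.1 LayerNorm

We start with the loss of a single token.

**Lemma 1 (Derivatives through LayerNorm).** *Let $f(u)=\ell(\langle\mathrm{LN}(u),e\rangle)$ on $E$, with $r,z,a$ as above. Then*
$$\nabla f=\frac{\ell'(a)}r(e-az),\qquad\langle\nabla f,u\rangle=\frac{\ell'(a)\,a\,\varepsilon}{r^2},\qquad\langle\nabla f,e\rangle=\frac{\ell'(a)(1-a^2)}r.\tag{1}$$
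*For $a$ bounded away from $-1$, there are constants $c,C>0$ and $a_0\in[\frac12,1)$ such that:*

1. *$\|\nabla^2f\|_2\le C/r^2$;*
2. *$\|\nabla^2f\|_2\ge c/r^2$ if $a\ge\frac12$ or $\varepsilon=0$;*
3. *if $\varepsilon=0$ and $a\ge a_0$, then $\nabla^2f[\nu,\nu]\ge c/r^2$ for every unit $\nu\in E$ orthogonal to $e$.*

*Proof.* See Appendix A.1.

The last identity in (1) drives our results. At $\varepsilon=0$, the gradient is of first order in the angular error, but its component along the target is of second order. A fitted token defends its direction and offers almost no resistance to being shortened.

### 4.2 Feed-Forward Network

Suppose that the hidden features can reproduce the skip input, so that $HB=Y$ for some matrix $B$. Then $U=H(W_2+B)\Pi$. At $\varepsilon=0$ the loss is therefore invariant under dilations of $W_2$ about $-B$. The skip connection has only moved the center of scale invariance, while weight decay still pulls toward the origin.

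To see where this pull leads, let
$$k(y,y')=\mathbb E\,\sigma(\langle\tilde y,\gamma\rangle)\,\sigma(\langle\tilde y',\gamma\rangle),\qquad\gamma\sim\mathcal N(0,I).$$
If the embeddings are pairwise non-parallel, the Gram matrix $K_0=k(X)$ is positive definite (Lemma 7). Let $U_t$ have rows $t_ie_i$. Define the *preferred lengths*
$$t^*=\arg\min_{t\in\mathbb R^n}\ \mathrm{tr}\big[(U_t-X)^\top K_0^{-1}(U_t-X)\big]=M^{-1}b,\tag{2}$$
where
$$M_{ij}=(K_0^{-1})_{ij}\langle e_i,e_j\rangle,\qquad b_i=\langle(K_0^{-1}X)_i,e_i\rangle .$$
The matrix $M$ is positive definite because $|U_t|=|t|$. Thus $t^*$ is the cheapest way to put every token on the *line* through its target. Fitting the data requires the positive half of each line.

**Proposition 2 (Preferred lengths are rarely all positive).** *Let the embeddings be pairwise non-parallel.*

1. *Partition the tokens into $J$ classes and give each class an independent uniformly random unit target. Then each $t_i^*$ is negative with probability $\frac12$, and $\min_it_i^*<0$ with probability at least $1-2^{-J}$.*
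2. *If $e_i=s_ie$ with $s_i=\pm1$, then $t_i^*=s_i\langle x_i,e\rangle$.*

*Proof.* See Appendix A.2.

### 4.3 Full Transformer

We now let $m$ grow, keeping the data and the rest of the architecture fixed.

**Assumption A (Initialization).** *Fix $\theta_0$ and $R>0$.*

1. *$\theta(0)=\theta_0$. For every $\theta=s\theta_0$ with $0\le s\le1$, at $\varepsilon=0$, all spreads below the last FFN are nonzero and the rows of $Y$ are pairwise non-parallel.*
2. *$W_1(0)$ has independent $\mathcal N(0,1)$ entries, $|W_2(0)|\le R/\sqrt m$, and $\mathcal L(w(0))\le R$.*

For pairwise non-parallel embeddings, the first part holds for almost every $\theta_0$ (Lemma 8). The second includes zero initialization of the output projection [18]. The matrix $W_2(0)$ may depend on $W_1(0)$ and on the data.

Fix a number $\mathcal L_0<\ell(-1)/n$. We say that a flow *fits* if $\mathcal L\le\mathcal L_0$ at some time $t_0\le1/\lambda$. When $\ell(-1)=\infty$, as for the log loss, we can take $\mathcal L_0=R$. Every flow then fits, and the next two theorems need no hypothesis on the trajectory.

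**Theorem 3 (Finite-time blow-up).** *Let $\varepsilon=0$, let Assumption A hold, and suppose that $\min_it_i^*<0$. There is a constant $T$, independent of $m$ and $\lambda$, with the following property. For every $\lambda>0$, with probability tending to one as $m\to\infty$, every flow that fits has $T^*\le T/\lambda$ and satisfies*
$$\rho(t)\to0,\qquad\|\mathcal H(w(t))\|_2\to\infty\qquad\text{as }t\uparrow T^*.$$

**Theorem 4 (Curvature with a stabilizer).** *Let Assumption A hold and suppose that $\min_it_i^*<0$. There are constants $0<T_1<T_2$ and $c,C>0$, independent of $m,\lambda,\varepsilon$, with the following property. For every $\lambda>0$, with probability tending to one as $m\to\infty$, for all $0<\varepsilon\le m^{-3}$, every flow that fits satisfies*
$$c\,m^{1/3}\Big(\frac\lambda\varepsilon\Big)^{2/3}\le\frac{\lambda}{T_2-T_1}\int_{T_1/\lambda}^{T_2/\lambda}\|\mathcal H(w(t))\|_2\,dt\le C\,m^{1/3}\Big(\frac\lambda\varepsilon\Big)^{2/3}.$$

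*Proof.* Both theorems are proved in Appendix A.3.

**Asymptotic Analysis.** For $N=1$ these are statements about the block of [4]. Under Assumption A and on typical targets, its positive-variance assumption fails along training.

A stabilizer restores differentiability, but it then sets the size of the curvature. The exponent comes from a balance of forces. The stabilizer resists shortening with a force of order $\varepsilon/\rho^3$, and weight decay pushes with a force of order $\lambda/m$. The curvature is of order $m/\rho^2$. The result lies strictly between the value $m$ at unit spread and the worst case $m/\varepsilon$.

### 4.4 Two Classes at Any Width

For two classes, no width assumption or random initialization is needed, and features may move freely.

**Assumption B (The last FFN is needed).** *The targets are $e_i=s_ie$ with $s_i=\pm1$. For every $\theta$ at which $Y$ is defined, some token has $s_i\langle y_i,e\rangle\le0$.*

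Fix the sequence length and the architecture below the last FFN. The classifiers $\mathrm{sign}\langle y_i,e\rangle$ are definable in the real exponential field, so they have finite VC dimension [19]. For large $n$, Assumption B therefore holds for all but an exponentially small fraction of labelings. Weights with zero loss and all spreads equal to one still exist whenever $m\ge n$ and the embeddings are pairwise non-parallel (Lemma 7).

**Theorem 5 (No fitted solution stays well conditioned).** *Let $\varepsilon=0$ and let Assumption B hold, with any depth and widths. For every $R$ there are $\beta,\mathcal L_1,\lambda_0,c,C>0$ with the following property. Let $\lambda\le\lambda_0$, and consider a flow with $|w(0)|\le R$ and $\mathcal L(w(0))\le\mathcal L_1$. Either it blows up, or every interval of length $\lambda^{-1}\log(1/\lambda)$ in $[1/\lambda,\infty)$ contains a time at which*
$$\rho\le C\lambda^{\beta/2},\qquad\lambda_{\max}(\mathcal H)\ge c\,\lambda^{-\beta}.$$
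*In particular, these bounds hold at every stationary point of $\mathcal L+\frac\lambda2|w|^2$ with $|w|\le R$ and $\mathcal L\le\mathcal L_1$.*

*Proof.* See Appendix A.4.

**Connection to the Loss Landscape.** Without weight decay, a zero-loss point is stationary and has finite curvature. With weight decay, the curvature reached from that point tends to infinity as $\lambda\to0$. Making $\lambda$ small only postpones the collapse.

### 4.5 Self-Attention and Depth

Theorems 3 and 4 treat distinct embeddings and one wide FFN. We now let all FFNs have width $m$. We also consider repeated embeddings, which are typical of language.

Let $D$ be the smallest distance between distinct targets. Choose $\mathcal L_2>0$ so small that $\mathcal L\le2\mathcal L_2$ implies $|z_i-e_i|\le D/4$ for all $i$.

**Theorem 6 (Context forces collapse).** *Let $\varepsilon=0$, and suppose that two tokens have the same embedding and different targets. Let all $N$ FFNs have biases and even width $m$. Initialize each with $W_1=(\Gamma,-\Gamma)$, where $\Gamma$ is standard Gaussian, and with $|W_2|\le R/\sqrt m$. Let the initial loss and the norm of the initial attention weights be at most $R$.*

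*There is a constant $C$ with the following property. Fix $\eta\in(0,1)$, $\lambda>0$ and any sequence $t_m\to0$. With probability tending to one as $m\to\infty$, every flow that reaches $\mathcal L\le\mathcal L_2$ by time $t_m$ has a LayerNorm input of spread at most $\eta$ at some time*
$$t\le\frac{2N}\lambda\log\frac C\eta .$$

*Proof.* See Appendix A.5.

The natural time scale for fitting is $1/m$ here, and $t_m$ may be much longer. Mirrored neurons, in the spirit of [20], make the symmetry of Section 4.2 exact on all inputs at initialization.

As attention decays, later layers must amplify an ever weaker contextual signal. Larger FFN outputs could do this, but the symmetry prevents them from growing. Small variance is the only amplifier left.

## 5 A Solvable Check of the Formulas

We report no experiments. Both phenomena can be checked by hand with one token, one neuron and no bias.

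Take $e=-x$, $\theta=0$, $W_1=\alpha x^\top$ and $W_2=-\alpha x$, with $\alpha>1$. At $\varepsilon=0$ we have $u=(\alpha^2-1)e$, so the loss and its gradient vanish. Hence $\alpha(t)=\alpha(0)e^{-\lambda t}$, and the flow blows up at $T^*=\lambda^{-1}\log\alpha(0)$. The loss is zero throughout, while $\|\mathcal H\|_2$ grows like $(T^*-t)^{-2}$.

Now take $\ell(a)=1-a$ and a small $\varepsilon>0$. On the same line, the regularized loss is $\varepsilon/(2\rho^2)+\lambda(1+\rho)$ to leading order. This is minimized at $\rho=(\varepsilon/\lambda)^{1/3}$, in agreement with Theorem 4.

## 6 Discussion and Conclusion

The variance in Transformer Hessian bounds cannot be treated as a constant of the problem. In three complementary regimes, training with weight decay drives it toward zero. Residual connections do not prevent this, and neither does exempting embeddings and gains from decay. Our Hessian lower bounds all come from the FFN output weights, which agrees with where [2] locates the instability experimentally.

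The results have limits. They concern gradient flow with a fixed readout, and do not cover finite steps or adaptive optimizers. Except for losses with $\ell(-1)=\infty$ in Theorems 3 and 4, we assume that training fits the data. Theorem 4 describes a time window, and says nothing about the final point. Theorem 6 proves collapse in some layer, and does not by itself bound the loss Hessian from below. Whether exact finite-time blow-up is typical when all layers have comparable width remains open.

## Appendix A. Proofs of the Theorems

Differential inequalities hold almost everywhere. Bounds on backpropagated gradients pass to their convex combinations.

### A.1 Proof of Lemma 1

Differentiating $a=\langle u,e\rangle/r$ gives $\nabla a=(e-az)/r$. Together with $1-|z|^2=\varepsilon/r^2$, this proves (1). Part 1 holds because $u/r$ is smooth and homogeneous of degree zero in $(u,\sqrt\varepsilon)$.

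Since $d\ge3$, there is a unit $\nu\in E$ orthogonal to both $u$ and $e$. For any such $\nu$,
$$f(u+s\nu)=\ell\big(\langle u,e\rangle/\sqrt{r^2+s^2}\big),\qquad\text{so}\qquad\nabla^2f[\nu,\nu]=|\ell'(a)|\,a/r^2 .$$
This proves part 2 for $a\ge\frac12$. Taking $u=e$ and using continuity and homogeneity proves part 3.

Finally, let $\varepsilon=0$. Euler's identity gives $u\nabla^2f=-\nabla f$. Thus $\|\nabla^2f\|_2\ge|\ell'(a)|\sqrt{1-a^2}/r^2$, which covers $a\le\frac12$. ∎

### A.2 Proof of Proposition 2

For part 2, the objective in (2) splits into a component along $e$ and a component orthogonal to $e$. The second does not depend on $t$. The first vanishes at $t_i=s_i\langle x_i,e\rangle$.

For part 1, each $t_i^*$ is an analytic function of the class targets on a connected product of spheres. By part 2 it equals $1$ when all class targets equal $x_i$. It is therefore nonzero almost surely.

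Negating the target of one class preserves the distribution. By (2), it negates $t^*$ on that class and leaves the other coordinates unchanged. So each coordinate is symmetric, and at most one of the $2^J$ sign choices makes all coordinates positive. ∎

### A.3 Proofs of Theorems 3 and 4

We treat all $0\le\varepsilon\le m^{-3}$ together and work on the event of Lemma 7. Let $\tau=\lambda t$, write a prime for $d/d\tau$, and put $\kappa=\lambda/m$. Fix a horizon $T$, to be chosen in Step 5.

Constants $c,C$ do not depend on $T,\lambda,m,\varepsilon$ unless a subscript says so. The symbol $o(1)$ refers to $m\to\infty$ with $T$ and $\lambda$ fixed. It is uniform in $\varepsilon$ and in the flow.

**Step 1: Rescaled equations.** Define
$$\hat W=e^\tau W_1,\qquad\Phi=m^{-1/2}\sigma(\tilde Y\hat W),\qquad V=\sqrt m\,e^{-\tau}W_2\Pi,\qquad\Lambda=\kappa^{-1}e^{-2\tau}\Delta,$$
and let $K=\Phi\Phi^\top$. ReLU is homogeneous and $\nabla_{W_2}\mathcal L=H^\top\Delta$, so
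$$U=Y+\Phi V,\qquad V'=-2V-\Phi^\top\Lambda.\tag{3}$$

By Assumption A and compactness, there is $\delta>0$ with the following property for all small $\varepsilon$. Within distance $\delta$ of the segment $[0,\theta_0]$:

- all lower spreads are at least $c$;
- $k(Y)\succeq2cI$;
- $Y(\theta)$ has bounded first and second derivatives with gates frozen.

Let $A>R$ be a constant, to be fixed in Step 3. Consider the maximal initial subinterval of $[0,\min(T,\lambda T^*))$ on which
$$|\theta-e^{-\tau}\theta_0|\le\delta,\qquad|\hat W-W_1(0)|\le1,\qquad|V|\le A.\tag{4}$$
On this interval $K=k(Y)+o(1)$, so $cI\preceq K\preceq CI$.

The FFN has Lipschitz constant at most $\|\hat W\|_2|V|/\sqrt m\le C_A$. Backpropagation gives
$$|\nabla_\theta\mathcal L|\le C_A|\Delta|,\qquad|\nabla_{W_1}\mathcal L|\le C|W_2\Pi|\,|\Delta| .$$
Since $|\Delta|/\lambda=e^{2\tau}|\Lambda|/m$, we obtain
$$|\theta'+\theta|+|\hat W'|\le C_{A,T}\frac{|\Lambda|}m,\qquad\zeta:=|Y'|+|\Phi'|\le C|\theta|+C_{A,T}\frac{|\Lambda|}m.\tag{5}$$
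Constants without the subscript $A$ do not depend on $A$. None of these bounds involves $1/\rho$.

**Step 2: Dissipation.** By (3),
$$U'=Y'+\Phi'V-2(U-Y)-K\Lambda .$$
Also $\mathcal L'=\kappa e^{2\tau}\langle\Lambda,U'\rangle$. Using (5) and Young's inequality, for large $m$ we get
$$\mathcal L'\le\kappa e^{2\tau}\big(C_A-c|\Lambda|^2\big).\tag{6}$$
So the loss increases by at most $o(1)$ between any two times, and $\int|\Lambda|^2\le C_{A,T}/\kappa$. By Cauchy–Schwarz, $\int|\Lambda|/m=o(1)$. It follows from (5) that
$$\theta=e^{-\tau}\theta_0+o(1),\qquad|\hat W-W_1(0)|=o(1),\qquad\int\zeta\le C.\tag{7}$$

**Step 3: The shifted symmetry bounds $V$.** Put $B=\Phi^\top K^{-1}Y$ and $S=V+B$. Then $U=\Phi S$, $|B|\le C$ and $|B'|\le C\zeta$. By (3),
$$\tfrac12(|S|^2)'=\langle S,-2S+2B+B'\rangle-\langle U,\Lambda\rangle\le-|S|^2+C+C\zeta\,(1+|S|^2)+|\langle U,\Lambda\rangle|.\tag{8}$$
The loss is at most $R+o(1)$, so the numbers $|\ell'(a_i)|$ are bounded. By (1),
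$$|\langle u_i,\Lambda_i\rangle|\le\min\Big(r_i|\Lambda_i|,\ \frac{C\varepsilon}{\kappa r_i^2}\Big)\le C|\Lambda_i|^{2/3}(\varepsilon/\kappa)^{1/3}.$$
By Hölder's inequality, the integral of the right side is at most $C_{A,T}(\varepsilon/\kappa^2)^{1/3}=o(1)$.

Gronwall's inequality, applied to (8) with (7), now bounds $|S|$ by a constant independent of $A$ and $T$. The same follows for $|V|$. Fix $A$ larger than that bound. All three inequalities in (4) then hold with room to spare, so (4)–(7) hold on all of $[0,\min(T,\lambda T^*))$. In particular $r_i\le C$.

**Step 4: The force is bounded after fitting.** Let $\tau_0=\lambda t_0\le1$. From then on $\mathcal L\le\mathcal L_0+o(1)$. Since $\mathcal L_0<\ell(-1)/n$, all $a_i$ are bounded away from $-1$. By (1),
$$|\Delta_i|\ge|\langle\Delta_i,e_i\rangle|\ge c(1-a_i)\ge c\,\ell(a_i).$$

In the rest of this step and in Step 5, suppose that $\lambda T^*>T$. Put $\mathcal E=e^{-2\tau}\mathcal L/\kappa$. The last display gives $|\Lambda|\ge c\mathcal E$, and (6) gives
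$$\mathcal E'\le C-c|\Lambda|^2\le C-c\,\mathcal E^2 .$$
Whatever the value of $\mathcal E(\tau_0)$, this implies $\mathcal E\le C$ on $[2,T]$. Integrating the first inequality, and using $|z_i-e_i|^2\le2(1-a_i)$, we obtain
$$\int_\tau^{\tau+1}|\Lambda|^2\le C\quad(2\le\tau\le T-1),\qquad z_i=e_i+o(1)\quad\text{on }[2,T].\tag{9}$$

**Step 5: A force along the targets is necessary.** Define
$$p_i=\big\langle(K^{-1}(U-Y))_i,e_i\big\rangle,\qquad\varphi_i=-\langle\Lambda_i,e_i\rangle .$$
Then $|p|\le C$, and (3) gives
$$p'=-2p+\varphi+O(\zeta).\tag{10}$$
Write $z_i^\perp=z_i-a_ie_i$. We have $1-a_i^2=\varepsilon/r_i^2+|z_i^\perp|^2$, so (1) gives
$$\varphi_i=\frac{e^{-2\tau}|\ell'(a_i)|}{n\kappa r_i}\Big(\frac\varepsilon{r_i^2}+|z_i^\perp|^2\Big).$$
The component of $\Lambda_i$ orthogonal to $e_i$ has norm equal to the same prefactor times $a_i|z_i^\perp|$. By (9), the second term in $\varphi_i$ is therefore $o(1)|\Lambda_i|$.

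Set $q=e^{-2\tau}\varepsilon/(\kappa\rho^3)$. On $[2,T]$ we have shown
$$q\le C|\Lambda|,\qquad|\varphi|\le Cq+o(1)|\Lambda|.\tag{11}$$
Let $I=[T-\omega,T]$, where $\omega$ is a positive integer and $T\ge\omega+2$. Integrate (10) over $I$, using (5), (7), (9) and (11):
$$|p(T)|\le Ce^{-2\omega}+Ce^{-T}+C\int_Iq+o(1).\tag{12}$$

We next compute $p(T)$ directly. At $\theta=0$ and $\varepsilon=0$ we have $Y=X$. By (7), at time $T$,
$$|Y-X|+|K-K_0|\le Ce^{-T}+o(1).$$
By (9), $u_i=r_ie_i+o(1)$. With $r=(r_i)_i$ and the notation of (2), it follows that
$$p(T)=Mr-b+O(e^{-T})+o(1)=M(r-t^*)+O(e^{-T})+o(1).$$
Every $r_i$ is nonnegative and some $t_i^*$ is negative. Hence
$$|M(r-t^*)|\ge\lambda_{\min}(M)\,|\min_it_i^*|>0 .$$
Choose $\omega$, and then $T$, so that all the exponential error terms together are less than half of this constant. For large $m$, (12) gives
$$\int_Iq\ge c.\tag{13}$$
From now on $\omega$ and $T$ are fixed, and constants may depend on them.

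**Step 6: The Hessian.** The matrix $H=\sqrt m\,e^{-\tau}\Phi$ has $n$ singular values that are at least $c\sqrt m$. So any unit perturbation of a single row $u_i$ is produced by a perturbation of $W_2$ of norm at most $C/\sqrt m$. Since $U$ is affine in $W_2$, Lemma 1 gives
$$\|\mathcal H\|_2\ge c\,m/\rho^2.\tag{14}$$
This holds after $\tau_0$ when $\varepsilon=0$, and on $I$ when $\varepsilon>0$.

With gates frozen, the first and second derivatives of $w\mapsto U$ have norm at most $C\sqrt m$. On $I$, the chain rule and Lemma 1 therefore give
$$\|\mathcal H\|_2\le Cm/\rho^2+C\sqrt m/\rho\le Cm/\rho^2.\tag{15}$$

*Conclusion for $\varepsilon=0$.* Here $q=0$, which contradicts (13). Therefore $\lambda T^*\le T$. The lower spreads stay above $c$, so it is $\rho$ that tends to zero. By (14), the Hessian diverges. This proves Theorem 3.

*Conclusion for $\varepsilon>0$.* Here $T^*=\infty$, so (13) holds. By (9) and (11), $\int_Iq^2\le C$. Hölder's inequality gives $\int_Iq^{2/3}\le C$, and also
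$$c\le\int_Iq\le\Big(\int_Iq^{2/3}\Big)^{3/4}\Big(\int_Iq^2\Big)^{1/4}.$$
So $\int_Iq^{2/3}$ lies between two positive constants. By (14) and (15), on $I$ the norm $\|\mathcal H\|_2$ is comparable to
$$m(\kappa/\varepsilon)^{2/3}q^{2/3}=m^{1/3}(\lambda/\varepsilon)^{2/3}q^{2/3}.$$
This proves Theorem 4 with $[T_1,T_2]=I$. ∎

### A.4 Proof of Theorem 5

Put $R'=R+2$. We consider only losses small enough that every $a_i\ge a_0$, with $a_0$ from Lemma 1.

**Step 1: A gradient inequality up to the singular set.** We claim that there are $\alpha\in[\frac12,1)$ and $c_1,\mathcal L_1>0$ such that
$$|g|\ge c_1\mathcal L(w)^\alpha\qquad\text{if }|w|\le R',\quad0<\mathcal L(w)\le2\mathcal L_1,\quad g\in\partial\mathcal L(w).\tag{16}$$
We recall Kurdyka's argument [11], to show that it needs no lower bound on the spreads.

On bounded sets of weights all attention logits are bounded. So $\mathcal L$ and $\partial\mathcal L$, restricted to the region under consideration, are globally subanalytic. We use three standard facts about such sets [21]:

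- subsets of the line are finite unions of points and intervals;
- families of nonempty sets admit subanalytic selections;
- bounded curves have convergent Puiseux expansions.

If $\mathcal L$ takes no small positive values in the region, there is nothing to prove. Otherwise it takes all small positive values. Let $\mu(s)$ be the infimum of $|g|$ over the level set $\mathcal L=s$ in the region. Select $w(s)$ on that level and $g(s)\in\partial\mathcal L(w(s))$ with $|g(s)|\le\mu(s)+s$.

The Puiseux expansion gives $|dw/ds|\le Cs^{-\alpha}$ for some $\alpha\in[\frac12,1)$. For all small $s$, the chain rule gives
$$1=\langle g(s),dw/ds\rangle\le C(\mu(s)+s)s^{-\alpha}.$$
This proves (16). Decrease $\mathcal L_1$ so that $3\mathcal L_1^{1-\alpha}\le c_1(1-\alpha)$.

**Step 2: The loss becomes much smaller than $\lambda$.** Assume that $T^*=\infty$. Put
$$\beta=1/\alpha-1\in(0,1],\qquad\mathcal L_\lambda=(2\lambda R'/c_1)^{1+\beta}.$$
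While $|w|\le R'$ and $\mathcal L_\lambda\le\mathcal L\le2\mathcal L_1$, we have $|g|\ge2\lambda R'$. Hence
$$\dot{\mathcal L}\le-\tfrac12|g|^2,\qquad\lambda\le|\dot w|\le\tfrac32|g|\le-\frac{3\dot{\mathcal L}}{c_1\mathcal L^\alpha}.$$
The flow therefore reaches $\mathcal L\le\mathcal L_\lambda$ after travelling a distance of at most $1$, and so by time $1/\lambda$.

Afterwards, monotonicity of the regularized loss gives $|w|^2\le(R+1)^2+2\mathcal L_\lambda/\lambda$. This is at most $R'^2$ for small $\lambda$. The loss cannot rise above $\mathcal L_\lambda$ again, because it decreases whenever it is just above that level. Thus $\mathcal L\le C\lambda^{1+\beta}$ for $t\ge1/\lambda$.

**Step 3: The weights along the target decay.** Let $v=W_2e^\top$. Then
$$\dot v=-\lambda v-\sum_i\langle\Delta_i,e\rangle h_i^\top .$$
We have $|h_i|\le C$, and (1) gives $|\langle\Delta_i,e\rangle|\le C\mathcal L/\rho$. Therefore
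$$\frac d{dt}|v|\le-\lambda|v|+C\lambda^{1+\beta}/\rho.\tag{17}$$
At each time, Assumption B provides a token with $s_i\langle y_i,e\rangle\le0$. For this token,
$$a_ir_i=\langle u_i,e_i\rangle\le s_ih_iv\le C|v|.$$
Hence $\rho\le C|v|$.

Suppose that $\rho>A\lambda^{\beta/2}$ throughout an interval of length $\lambda^{-1}\log(1/\lambda)$. At its end, (17) gives
$$A\lambda^{\beta/2}\le C|v|\le C\lambda+C\lambda^{\beta/2}/A .$$
This is false when $A$ is a sufficiently large constant.

**Step 4: Curvature.** Take a time at which $\rho\le A\lambda^{\beta/2}\le\frac12$, and a token with $r_i=\rho$. Then $\frac12\le|u_i-y_i|\le R'|h_i|$.

Perturb $W_2$ in the unit direction $h_i^\top\nu/|h_i|$, where $\nu\in E$ is a unit vector orthogonal to $e$. By part 3 of Lemma 1, every token contributes a nonnegative second derivative. Token $i$ contributes at least $c|h_i|^2/\rho^2\ge c\lambda^{-\beta}$.

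A stationary point is a constant flow, which gives the last assertion. ∎

### A.5 Proof of Theorem 6

Let $\vartheta$ denote all attention weights. In each block $l$, define $\hat W^l,\Phi^l,V^l,\Lambda^l$ as in Appendix A.3, using the backpropagated gradient $\Delta^l$ at $U^l$. Equation (3) holds in every block. Since $\varepsilon=0$, we have $\langle U^l,\Lambda^l\rangle=0$.

**Step 1: Exact representation of the skip connection.** Let $W=W_1^l(0)$. Its columns come in opposite pairs and $\sigma(s)-\sigma(-s)=s$. Hence $\sigma(\tilde yW)W^\top=\frac12\tilde yWW^\top$. Put
$$B^l=2\sqrt m\,W^\top(WW^\top)^{-1}\begin{pmatrix}\Pi\\0\end{pmatrix}.$$
Then $m^{-1/2}\sigma(\tilde yW)B^l=y$ for every $y\in E$. Since $WW^\top/m\to I$, we have $|B^l|\le3\sqrt d$ with probability tending to one. We work on this event and on that of Lemma 7, for all blocks.

**Step 2: Bounds in the absence of collapse.** Let $T=2N\log(C/\eta)$, with $C$ chosen in Step 5. Suppose that all spreads exceed $\eta$ up to slow time $T$. The flow then exists up to that time. Consider the maximal initial interval on which, for all $l$,
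$$|\vartheta-e^{-\tau}\vartheta(0)|\le1,\qquad|\hat W^l-W_1^l(0)|\le1,\qquad|V^l|\le R+6\sqrt d+1.\tag{18}$$
On it, each FFN has Lipschitz constant at most some $C_0$ that is independent of $\eta$ and $m$.

Let $C'$ denote constants that may depend on $\eta,T,\lambda$ but not on $m$. Backpropagation gives
$$|\Delta^l|+|\nabla_\vartheta\mathcal L|+\sqrt m\,|\nabla_{W_1^l}\mathcal L|+m^{-1/2}|\nabla_{W_2^l}\mathcal L|\le C'|\Delta|.\tag{19}$$
We also have $|W_1^l|\le C'\sqrt m$ and $|W_2^l\Pi|\le C'/\sqrt m$. Hence $|\langle g,w\rangle|\le C'|\Delta|$, and
$$\dot{\mathcal L}=-|g|^2-\lambda\langle g,w\rangle\le-me^{-2T}|\Phi^\top\Delta|^2+C'|\Delta|.\tag{20}$$
While $\mathcal L\le R+1$ we have $|\Delta|\le C'$. By (20), both bounds persist up to time $t_m$ when $m$ is large.

**Step 3: The loss tends to zero.** Fix $\xi\in(0,\mathcal L_2)$. We claim that there is $c_\xi>0$ such that, for large $m$,
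$$|\Phi^\top\Delta|^2\ge c_\xi\qquad\text{whenever }\xi\le\mathcal L\le2\mathcal L_2 .$$
The left side is $\mathrm{tr}(\Delta^\top k(Y)\Delta)+o(1)$. This trace is a continuous function of $(Y,U)$ on the compact set defined by
$$|y_i|=1,\qquad\eta\le|u_i|\le C',\qquad|u_i-u_j|\le(1+C_0)|y_i-y_j|,\qquad\xi\le\mathcal L\le2\mathcal L_2 .$$
It suffices to show that the trace does not vanish there.

Suppose that it does. Distinct vectors $y_i$ give non-parallel vectors $\tilde y_i$. By Lemma 7, the $\Delta_i$ then sum to zero over each group of tokens with equal $y_i$. Within a group the $u_i$ are equal. The targets are therefore within $D/2$ of each other, so they are equal too. Thus the $\Delta_i$ in a group are equal, and so they vanish. By (1) this gives $\mathcal L=0$, a contradiction.

By the claim and (20), the loss falls to $\xi$ within time $o(1)$ after reaching $\mathcal L_2$, and then stays at most $\xi$. For small losses $|\Delta|\le C'\sqrt{\mathcal L}$. Since $\xi$ was arbitrary,
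$$\mathcal I:=\int|\Delta|\,dt=o(1),$$
where the integral is over the interval on which (18) holds.

**Step 4: The FFNs cannot grow.** By (19),
$$|\vartheta-e^{-\tau}\vartheta(0)|\le C'\mathcal I,\qquad|\hat W^l-W_1^l(0)|\le C'\mathcal I/\sqrt m,\qquad\int|\Lambda^l|\,d\tau\le C'm\,\mathcal I .$$
The second bound and Step 1 give $|\Phi^lB^l-Y^l|\le C'\mathcal I/m$.

Let $S^l=V^l+B^l$. By (3) and $\langle U^l,\Lambda^l\rangle=0$,
$$\tfrac12(|S^l|^2)'\le-|S^l|^2+|B^l|^2+|\Lambda^l|\,|\Phi^lB^l-Y^l| .$$
The last term integrates to at most $C'\mathcal I^2=o(1)$. Hence $|S^l|\le R+3\sqrt d+o(1)$ and $|V^l|\le R+6\sqrt d+o(1)$. All inequalities in (18) hold with room to spare, so they persist up to $T$.

**Step 5: The two tokens merge.** At slow time $T$ we have $|\vartheta|\le(R+1)e^{-T}$ for large $m$. Follow the two tokens with equal embeddings through the network. Their initial distance is zero.

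- A residual attention step adds at most $2|\vartheta|$ to it.
- A residual FFN step multiplies it by at most $1+C_0$.
- Each of the $2N$ LayerNorms multiplies it by at most $1/\eta$.

Their outputs are therefore within $(C_1/\eta)^{2N}e^{-T}=(C_1/C)^{2N}$, where $C_1$ is independent of $\eta$ and $C$. Choose $C$ so that this is less than $D/2$.

Each output is within $D/4$ of its target, and the two targets are at least $D$ apart. This is a contradiction. ∎

## Appendix B. Additional Theoretical Properties

**Lemma 7 (ReLU features).**

1. *Let the rows of $\tilde Y$ be nonzero and pairwise non-parallel. Then $k(Y)$ is positive definite, and for $m\ge n$ some $W_1$ makes $\sigma(\tilde YW_1)$ have rank $n$.*
2. *Let $W_1$ be Gaussian or mirrored Gaussian. There is a sequence $\delta_m\to0$ such that, with probability tending to one, $|W_1|\le C\sqrt m$ and*
$$\sup_{|y|,|y'|\le1}\big|m^{-1}\langle\sigma(\tilde yW_1),\sigma(\tilde y'W_1)\rangle-k(y,y')\big|\le\delta_m .$$

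*Proof.* Suppose that $\sum_ic_i\sigma(\langle\tilde y_i,\gamma\rangle)=0$ for all $\gamma$. At a generic point of the hyperplane $\tilde y_i^\perp$, every term except the $i$-th is differentiable. Hence $c_i=0$. So the vectors $\sigma(\tilde Y\gamma^\top)$ span $\mathbb R^n$, which gives both claims of part 1.

Part 2 follows from the law of large numbers on finite nets. Indeed, on the event $|W_1|\le C\sqrt m$ both kernels are Lipschitz with a constant independent of $m$. ∎

**Lemma 8 (Assumption A is generic).** *If the embeddings are pairwise non-parallel, then part 1 of Assumption A holds for Lebesgue-almost every $\theta_0$, at every depth.*

*Proof.* We use induction over sublayers together with Fubini's theorem. Suppose that the inputs $y_i(s)$ of a sublayer are Lipschitz in $s\in[0,1]$ and pairwise non-parallel. Its centered outputs before normalization have the form
$$y_i(s)+b_i(s)W\Pi .$$
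Here $W$ is the sublayer's matrix $W_V$ or $W_2$ in $\theta_0$, and $b_i(s)$ is Lipschitz and does not depend on $W$.

The induction fails only if, for some $i\ne j$, some $s$ and some angle $\psi$,
$$y_i\cos\psi+y_j\sin\psi+(b_i\cos\psi+b_j\sin\psi)W\Pi=0 .$$
For $n=1$, omit the terms with $j$ and take $\psi=0$. The first two terms have a nonzero sum. So some coordinate of the vector multiplying $W$ is nonzero, say the $k$-th.

Fix all rows of $W$ except the $k$-th. The equation then determines the $k$-th row of $W\Pi$ as a locally Lipschitz function of the two parameters $(s,\psi)$. The image of such a function is a null set in $E$, because $d\ge3$. A finite union over $i,j,k$ completes the induction step. ∎
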